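# Tight sampling and discarding bounds for any number of removed scenarios, without a violation assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding scenarios lowers the cost of a convex scenario program, at the price of a weaker feasibility guarantee. In dimension $d$, removing $r$ support scenarios in a cascade is known to give a tight binomial bound with $r+d$ terms in two cases: when $d$ divides $r$, and when the program satisfies a restrictive violation assumption. We show that neither condition is needed if single scenarios are removed by a least-improvement rule. For fully-supported programs the resulting scheme discards exactly $r$ support scenarios and lowers the cost at every stage, and its bound is tight for all $r$ and $d$, even jointly over the stages. We also settle the case of the existing rule, which chooses the last scenarios by their sampling order. It satisfies the same bound for all fully-supported programs if and only if $r\equiv0$ or $1\pmod d$, and it can exceed the bound by a factor exponential in $d$.

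## 1. Introduction

In many decision problems the uncertainty is known only through observations. The scenario approach imposes one constraint per observation and certifies the probability that the resulting decision violates a new constraint (Calafiore and Campi (2005)). For convex programs, Campi and Garatti (2008) proved a distribution-free certificate that is exact on the class of fully-supported programs.

A few observations can make the decision expensive, so it is natural to discard some of them. Campi and Garatti (2011) and Calafiore (2010) cover general removal rules, but their bound carries a factor $\binom{r+d-1}{r}$, where $r$ is the number of discarded scenarios and $d$ is the dimension. Romao et al. (2023a) eliminated this factor for a cascade that discards a whole support set at each stage, which makes $r$ a multiple of $d$.

The closest work to ours is Romao et al. (2021); see also Romao et al. (2023b). It completes the cascade by removing part of the last support set, chosen by labels. The tight bound is recovered for every $r$ under a violation assumption, recalled in Section 2. Without that assumption, $r$ is rounded up to a multiple of $d$ in the bound. The framework of Calafiore (2026a) recovers the cascade bound for multiples of $d$ and leaves the other values aside. Calafiore (2026b) bounds the risk through the number of scenarios needed to reproduce a decision, with applications to optimal and sequential discarding. Cannon (2017) avoids the combinatorial factor by a different method, which solves programs on random subsamples and counts the violated scenarios.

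This paper makes two contributions. First, we obtain the tight bound for every $r$ without the violation assumption, by removing the support scenario whose deletion improves the cost least. Such steps can be mixed freely with cascade steps, or used alone to remove scenarios one by one. Second, we show that the label rule cannot do the same. It obeys the tight bound when $r\equiv0,1\pmod d$ and breaks it for every other $r$. For $r<d$ we determine its worst asymptotic excess within a factor of two.

Section 2 sets up the problem, Section 3 presents the results, and Section 4 concludes. The appendices contain the remaining proofs.

## 2. Problem statement

Let $\delta_1,\delta_2,\dots$ be independent scenarios with law $\mathbb P$ on $\Delta$, of which the first $m$ are observed. Let $\mathcal X\subset\mathbb R^d$ be closed and convex, and let $g(\cdot,\delta)$ be convex for every $\delta$. For a finite index set $I$, consider

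$$\underset{x\in\mathcal X}{\text{minimise}}\ \ c^\top x\qquad\text{subject to}\quad g(x,\delta_i)\le0,\quad i\in I.\tag{1}$$

Write $z(I)$ for the minimiser and $v(I)$ for the optimal value. We write $I-j$ and $I+i$ for deletion and insertion, and $I+\delta$ when a new scenario is appended. Put

$$\mathrm{Sat}(x)=\{\delta:g(x,\delta)\le0\},\qquad V(x)=1-\mathbb P(\mathrm{Sat}(x)).$$

As usual, all events considered are assumed measurable.

**Definition 1.** The *support set* of $I$ is $\operatorname{supp}(I)=\{j\in I:v(I-j)<v(I)\}$. The program is *fully supported* if $|\operatorname{supp}(I)|=d$ almost surely whenever $|I|\ge d$.

**Assumption 1.** Problem (1) has a unique minimiser for every finite collection of scenarios. It is non-degenerate: $z(\operatorname{supp}(I))=z(I)$ almost surely for every finite $I$.

Assumption 1 is in force throughout. Non-degeneracy is weaker than full support (see Romao et al. (2023a)), and convexity gives $|\operatorname{supp}(I)|\le d$ (Calafiore and Campi (2005)). Almost surely, for all $I'\subset I$,

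$$z(I')\text{ is feasible for }I\iff v(I')=v(I)\iff\operatorname{supp}(I)\subset I'.\tag{2}$$

The first equivalence follows from uniqueness alone. The second follows from non-degeneracy and from $v(I')\le v(I-j)<v(I)$ for $j\in\operatorname{supp}(I)\setminus I'$.

For $\epsilon\in(0,1)$ and $1\le n\le m$, let

$$\Phi_n=\sum_{i=0}^{n-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.$$

Let $U_{(1)}<\dots<U_{(m)}$ be the order statistics of $m$ independent uniform variables on $[0,1]$. Then $\Phi_n=\Pr\{U_{(n)}>\epsilon\}$ and $1-U_{(n)}\sim\mathrm{Beta}(m-n+1,n)$. We interpret $\mathrm{Beta}(b,0)$ as the point mass at 1.

Write $r=\ell d+q$ with $0\le q<d$. The scheme of Romao et al. (2021) removes the whole current support set $\ell$ times. It then removes the $q$ members of the next support set with the smallest labels, and returns the minimiser $x^{\rm lab}$ of the remaining program. We call this the *label rule*. We use the sample indices as labels; any ordering independent of the scenario values gives the same law.

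The *violation assumption* (Assumption 2 of that paper) requires every support scenario met in the cascade to be violated by $z(J)$, for every set $J$ of other scenarios still present at that stage.

**Theorem 1 (Romao et al. (2021, 2023a)).** *Let the program be fully supported, with feasible sets of non-empty interior, and let $m>r+d$. Then $\mathbb P^m\{V(x^{\rm lab})>\epsilon\}$ is*

- *(a) at most $\Phi_{r+d}$ if $q=0$;*
- *(b) equal to $\Phi_{r+d}$ for every $q$ under the violation assumption;*
- *(c) at most $\Phi_{(\ell+2)d}$ if $q\ge1$ and $m>(\ell+2)d$.*

Parts (b) and (c) are Theorems 7 and 8 of Romao et al. (2021). For fixed $\epsilon$, the bound in (c) exceeds $\Phi_{r+d}$ by a factor of order $m^{d-q}$.

## 3. Main results

When one support scenario is deleted, several new ones may enter the support set. The number of scenarios involved in the procedure then grows faster than the number removed. The violation assumption excludes this by restricting the program. We exclude it by choosing which scenario to delete.

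### 3.1. Arbitrary number of removed scenarios by least improvement

Call $j\in\operatorname{supp}(I)$ *least improving* if it maximises $v(I-j)$ over $\operatorname{supp}(I)$, with ties resolved by the smallest index.

**Proposition 1.** *If $j$ is least improving for $I$, then $\operatorname{supp}(I)-j\subset\operatorname{supp}(I-j)$.*

**Proof.** Suppose that $i\in\operatorname{supp}(I)-j$ is not in $\operatorname{supp}(I-j)$. Then
$$v(I-i-j)=v(I-j)\ge v(I-i)\ge v(I-i-j).$$
Hence $z(I-i)$ and $z(I-j)$ both solve the program indexed by $I-i-j$, so they coincide. This point satisfies every constraint in $I$ and costs less than $v(I)$, a contradiction. ∎

Starting from $I_0=\{1,\dots,m\}$, write $x_k=z(I_k)$, $B_k=\operatorname{supp}(I_k)$ and $r_k=m-|I_k|$. The history $\mathcal H_k$ consists of the sets $I_0,B_0,\dots,I_k,B_k$ and the scenarios indexed by $C_k=B_0\cup\dots\cup B_k$.

**Definition 2.** An *admissible scheme with budget $r$* decides from $\mathcal H_k$ either to stop and return $x^\star=x_k$, or to take one of the following steps, subject to $r_{k+1}\le r$.

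- A *batch step*, available if $B_k\ne\emptyset$, removes $B_k$.
- A *single step*, available if $|B_k|=d$, removes the least improving member of $B_k$.

Every step strictly lowers the cost. For a fully-supported program, $\ell$ batch steps followed by $q$ single steps remove exactly $r$ scenarios, and so do $r$ single steps. By Proposition 1, $C_k$ consists of the removed scenarios together with $B_k$. Thus

$$n_k:=|C_k|=r_k+|B_k|\le r+d.\tag{3}$$

The count (3) is not enough by itself, because a single step compares $d$ programs whose solutions may depend on scenarios outside $C_{k+1}$. We will show that its outcome is nevertheless determined by at most one new scenario. The next lemma turns this into a probability bound. It adapts the moment argument of Campi and Garatti (2008), and the identity (5) is that of Calafiore (2026a, Theorem 4.1).

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be independent with law $Q$, and let $a\ge1$. Let $\varphi$ map finite collections of scenarios to a totally ordered set and be non-decreasing under inclusion. Suppose that almost surely, for every finite index set $T$:*

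- *(i) there is $N(T)\subset T$ with $|N(T)|\le a$ such that, for $T'\subset T$, we have $\varphi(T')=\varphi(T)$ if and only if $N(T)\subset T'$;*
- *(ii) if $C\subset T$ and $\varphi(C+i)=\varphi(C)$ for all $i\in T\setminus C$, then $\varphi(T)=\varphi(C)$.*

*Fix $n\ge a$, and put $N=N(\{1,\dots,n\})$ and $A=\{\delta:\varphi(N+\delta)=\varphi(N)\}$. Given $N$ and its scenarios, the other $n-|N|$ scenarios are independent with law $Q(\cdot\mid A)$. Moreover, if $Z$ has conditional law $\mathrm{Beta}(n-a+1,a-|N|)$ given the sample, then*
$$Q(A)Z\sim\mathrm{Beta}(n-a+1,a).$$

**Proof.** Put $A_C=\{\delta:\varphi(C+\delta)=\varphi(C)\}$. For $C\subset T$ we claim that

$$N(T)=C\iff N(C)=C\ \text{ and }\ \xi_i\in A_C\text{ for all }i\in T\setminus C.\tag{4}$$

By monotonicity and (ii), the last condition is equivalent to $\varphi(C)=\varphi(T)$. So each side of (4) implies this equality. Under it, (i) gives both $N(T)\subset N(C)$ and $N(C)\subset N(T)$. This proves (4), and with it the conditional law of the other scenarios.

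Let $p_n(s)=\Pr\{|N(\{1,\dots,n\})|=s\}$ and $C=\{1,\dots,s\}$. Write $(b)_t=b(b+1)\cdots(b+t-1)$. Applying (4) at sample sizes $n$ and $n+t$ gives

$$\mathbb E\big[Q(A)^t\mathbf 1_{|N|=s}\big]=\binom ns\mathbb E\big[\mathbf 1_{N(C)=C}\,Q(A_C)^{n+t-s}\big]=\frac{(n-s+1)_t}{(n+1)_t}\,p_{n+t}(s).\tag{5}$$

On $\{|N|=s\}$, the conditional $t$-th moment of $Z$ is $(n-a+1)_t/(n-s+1)_t$. Summing over $s\le a$ gives $\mathbb E[(Q(A)Z)^t]=(n-a+1)_t/(n+1)_t$ for all integers $t\ge0$. These moments determine the stated law. ∎

**Theorem 2.** *Let Assumption 1 hold and let $m\ge r+d$.*

*(a) Every admissible scheme with budget $r$ satisfies*
$$\mathbb P^m\{V(x^\star)>\epsilon\}\le\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.\tag{6}$$

*(b) Let the program be fully supported, and fix a sequence of batch and single steps that removes $r$ scenarios. For any levels $\epsilon_k\in(0,1)$,*
$$\mathbb P^m\{\exists k:V(x_k)>\epsilon_k\}\le\Pr\{\exists k:U_{(r_k+d)}>\epsilon_k\}.\tag{7}$$

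*(c) For every such sequence, and all $d$, $m$ and levels, the right-hand sides of (6) and (7) are the suprema of the left-hand sides over fully-supported programs in dimension $d$.*

**Proof.** Start with $C_{-1}=\emptyset$, $n_{-1}=0$ and $A_{-1}=\Delta$. We construct decreasing sets $A_k\subset\mathrm{Sat}(x_k)$, determined by $\mathcal H_k$, such that given $\mathcal H_k$ the scenarios outside $C_k$ are independent with law $\mathbb P(\cdot\mid A_k)$.

Condition on $\mathcal H_k$ and suppose that a step is taken. We apply Lemma 1 to the scenarios outside $C_k$, with
$$Q=\mathbb P(\cdot\mid A_k),\qquad n=m-n_k,\qquad a=r+d-n_k.$$
We have $Q\ll\mathbb P$, and $B_k$ is one of finitely many subsets of the sample. By Fubini's theorem, (2) therefore holds almost surely for collections formed from $B_k$ and any number of draws from $Q$.

*Initial program or batch step.* Here $I_{k+1}$ is the complement of $C_k$, and $a\ge d$ because $n_k=r_{k+1}\le r$. Take $\varphi=v$ and $N(T)=\operatorname{supp}(T)$. Conditions (i) and (ii) follow from (2), and $A=\mathrm{Sat}(x_{k+1})$.

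*Single step.* Here $a=r-r_k\ge1$. With $B=B_k$ and pairs ordered lexicographically, define
$$\varphi(T)=\max_{j\in B}\big(v((B-j)\cup T),\,-j\big).$$
Draws from $Q$ lie in $\mathrm{Sat}(z(B))$, so $\operatorname{supp}(B\cup T)=B$ by (2). The index $j$ attaining the maximum is thus least improving for $B\cup T$. Put
$$N(T)=\operatorname{supp}((B-j)\cup T)\setminus B.$$
By Proposition 1, this support set contains the $d-1$ members of $B-j$. Hence $|N(T)|\le1$.

For $T'\subset T$, the equality $\varphi(T')=\varphi(T)$ holds exactly when $v((B-j)\cup T')=v((B-j)\cup T)$. By (2), this means $N(T)\subset T'$, which proves (i). For (ii), either $N(T)\subset C$, or $N(T)=\{i\}$ with $i\notin C$ and then $\varphi(T)=\varphi(C+i)=\varphi(C)$.

For the actual sample, $\varphi(N)$ identifies the removed index $j$, and $B_{k+1}=(B-j)\cup N$. If $\delta\in A$, then $v(B_{k+1}+\delta)=v(B_{k+1})$. Thus $A\subset\mathrm{Sat}(x_{k+1})$.

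In both cases $\mathcal H_{k+1}$ amounts to $\mathcal H_k$ together with $N$ and its scenarios. Setting $A_{k+1}=A_k\cap A$ completes the construction. We have $\mathbb P(A_{k+1})=\mathbb P(A_k)Q(A)$, which is almost surely positive by Lemma 1.

To prove (a), put $\zeta=r+d$ and let $Z_k$ have conditional law $\mathrm{Beta}(m-\zeta+1,\zeta-n_k)$ given $\mathcal H_k$. Freeze all quantities when the scheme stops, which happens by stage $r$. By Lemma 1, $\mathbb P(A_{k+1})Z_{k+1}$ and $\mathbb P(A_k)Z_k$ have the same conditional law given $\mathcal H_k$. Hence $\mathbb P(A_r)Z_r$ has the law of $Z_{-1}$, namely $\mathrm{Beta}(m-\zeta+1,\zeta)$. Since $V(x^\star)\le1-\mathbb P(A_r)Z_r$, (6) follows.

For (b), the numbers $n_k=r_k+d$ are deterministic. Apply Lemma 1 with $a=n_{k+1}-n_k$ instead, so that $Z=1$. The ratios $\mathbb P(A_{k+1})/\mathbb P(A_k)$ are then independent, with laws $\mathrm{Beta}(m-n_{k+1}+1,n_{k+1}-n_k)$. The successive ratios of the variables $1-U_{(n_k)}$, with $U_{(0)}=0$, have the same joint law. Therefore $(1-\mathbb P(A_k))_k$ is distributed as $(U_{(n_k)})_k$, which gives (7).

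Part (c) is proved in Appendix B. ∎

**Remark 1.** Consider a fully-supported program with $q\ge1$. Without the violation assumption, Theorem 1 certifies only $\ell d$ removals at the level $\Phi_{r+d}$. Theorem 2 certifies $q$ more, each of which strictly lowers the cost and is found by comparing $d$ programs. Part (b) also allows the final stage to be chosen after all the solutions have been inspected. We do not claim a lower cost than the label rule at the same $r$.

**Remark 2.** Without full support, a single step may be unavailable. A scheme that continues as long as it can ends either with an empty support set or with at most $d-2$ units of its budget unused.

### 3.2. The label rule without the violation assumption

We now ask whether the label rule itself satisfies (6). For $1\le k<d$, define
$$\kappa_k=\binom{d+k-1}{k}\Big/\binom dk.$$

**Theorem 3.** *Let the program be fully supported, $1\le q<d$ and $m\ge r+d$. Then*
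$$\mathbb P^m\{V(x^{\rm lab})>\epsilon\}\le\sum_{k=1}^q\binom qk\kappa_k\,\Phi_{(\ell+1)d+k}.\tag{8}$$
*For $q=1$, the right-hand side equals $\Phi_{r+d}$.*

**Proof.** See Appendix A. ∎

In dimension two, the label rule therefore satisfies (6) for every $r$. In any dimension, (8) is asymptotic to $\kappa_q\Phi_{r+d}$ as $m\to\infty$, which improves Theorem 1(c) by a factor of order $m^{d-q}$. For $q\ge2$, the constant cannot be reduced to one.

**Theorem 4.** *Fix $\epsilon\in(0,1)$, $\ell\ge0$ and $2\le q<d$. Let $\rho_m$ be the supremum of $\mathbb P^m\{V(x^{\rm lab})>\epsilon\}/\Phi_{r+d}$ over fully-supported programs in dimension $d$. Then*
$$1<\liminf_{m\to\infty}\rho_m\le\limsup_{m\to\infty}\rho_m\le\kappa_q.$$
*If $\ell=0$, then moreover*
$$\liminf_{m\to\infty}\rho_m\ge\frac{\binom{d+q-1}{q}-\binom{2q-1}{q}+1}{\binom dq}>\frac{\kappa_q}2.\tag{9}$$

**Proof.** The upper bound follows from (8). The lower bounds are proved in Appendix B. ∎

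Thus the label rule satisfies (6) for all fully-supported programs, all $m$ and all $\epsilon$ exactly when $q\in\{0,1\}$. For $r=d-1$, the factor in (9) exceeds $\binom{2d-2}{d-1}/(2d)$, which is $2431$ when $d=10$.

## 4. Conclusion

Deleting the least improving support scenario keeps all the others in the support set. This gives the tight bound $\Phi_{r+d}$ for any number of removals, with no violation assumption. Selection by labels has the same guarantee only for remainders zero and one. We leave open the exact asymptotic constant for the label rule, and whether some rule can always spend the full budget on support scenarios while retaining (6) when the program is not fully supported.

## Appendix A. Proof of Theorem 3

Use the proof of Theorem 2 for the batch steps, and condition on $\mathcal H_{\ell-1}$. The $n=m-\ell d$ scenarios of $I_\ell$ are independent with law $Q=\mathbb P(\cdot\mid A_{\ell-1})$. Unconditionally, $Y=\mathbb P(A_{\ell-1})$ has law $\mathrm{Beta}(n+1,\ell d)$. By exchangeability, we may take the last removed set $M$ to be a uniformly random $q$-subset of $B_\ell$.

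For a $d$-subset $D\subset I_\ell$, let $K(D)$ be the set of scenarios in $I_\ell$ violated by $z(D)$, and put $y_D=Q(\mathrm{Sat}(z(D)))$. Then $V(z(D))\le1-Yy_D$. By Lemma 1 with $\varphi=v$ and sample size $a=d$, the variable $y_D$ has density $d(1-y)^{d-1}$.

If $D=\operatorname{supp}(I_\ell\setminus M)$, then $x^{\rm lab}=z(D)$ and $K(D)\subset M$. Also $K(D)\neq\emptyset$, by (2). Given the sample, a fixed set of size $k$ lies in $M$ with probability at most $\binom qk/\binom dk$. A union bound over $D$ shows that the conditional probability of $V(x^{\rm lab})>\epsilon$ is at most

$$\sum_{k=1}^q\frac{\binom qk}{\binom dk}\binom nd\binom{n-d}k\,d\int_0^1\mathbf 1_{Yy<1-\epsilon}\;y^{n-d-k}(1-y)^{d+k-1}\,dy.$$

We have
$$\binom nd\binom{n-d}k\,d=\binom{d+k-1}k\frac{n!}{(d+k-1)!\,(n-d-k)!}.$$
So the $k$-th term equals $\binom qk\kappa_k\Pr\{YW_k<1-\epsilon\mid Y\}$, where $W_k\sim\mathrm{Beta}(n-d-k+1,d+k)$ is independent of $Y$. By the product rule for beta variables, $YW_k\sim\mathrm{Beta}(n-d-k+1,(\ell+1)d+k)$. Taking expectations gives (8). ∎

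## Appendix B. Proofs of Theorem 2(c) and Theorem 4

### First step: realising priority rules by convex programs

A *priority model* has a finite set $\Theta$ of types. A scenario is $\delta=(\theta,w)$, where $\theta$ is a random type and $w$ is an independent uniform point of $[0,1]^d$. For each $s\le d$ and each sequence of types $\theta_1,\dots,\theta_{s-1}$, the model ranks the types by a bijection
$$p_s(\theta_1,\dots,\theta_{s-1};\cdot):\Theta\to\{2,4,\dots,2|\Theta|\}.$$

From a set $I$ with $|I|\ge d$, we pick $d$ scenarios in turn. The $s$-th pick maximises the score $p_s(\theta_1,\dots,\theta_{s-1};\theta)+w_s$ among the scenarios not yet picked, where $\theta_j$ is the type of the $j$-th pick. Let $V^\circ(I)$ be the probability that a new scenario $\delta$ is picked from $I+\delta$.

**Lemma 2.** *For every priority model and $\tau>0$, there are convex constraints in $\mathbb R^d$ with the following properties. For $c=(1,\lambda,\dots,\lambda^{d-1})$ and all sufficiently small $\lambda>0$, the program satisfies Assumption 1, is fully supported, and has feasible sets of non-empty interior. Its minimisers $z_\tau(I)$ do not depend on $\lambda$. Almost surely, for $|I|\ge d$:*

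- *(a) the support set can be listed as $i_1,\dots,i_d$ so that deleting $i_s$ leaves the first $s-1$ coordinates of the minimiser unchanged and lowers the $s$-th;*
- *(b) as $\tau\to0$, this list eventually equals the list of picks, and $V(z_\tau(I))\to V^\circ(I)$.*

**Proof.** For fixed $s$, the boxes
$$\prod_{j<s}\big(p_j(\theta_1,\dots,\theta_{j-1};\theta_j)+[0,1]\big)$$
belonging to different type sequences are disjoint. Choose a smooth positive function $\tilde p_s(u_1,\dots,u_{s-1};\theta)$ that equals $p_s(\theta_1,\dots,\theta_{s-1};\theta)$ near each such box. With $\chi(y)=y^2/(y^2+\tau^2)$, define recursively
$$f_s(u,\delta)=\big(\tilde p_s(u_{<s};\theta)+w_s\big)\prod_{j<s}\chi\big(u_j-f_j(u,\delta)\big).$$
This is smooth and non-negative, and it depends on $u$ only through $u_{<s}=(u_1,\dots,u_{s-1})$. We can therefore define $u^I$ recursively by
$$u^I_s=\max\Big\{0,\ \max_{i\in I}f_s(u^I,\delta_i)\Big\}.$$

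For $s\le\min\{d,|I|\}$, this maximum is almost surely attained at a unique index $i_s$, different from $i_1,\dots,i_{s-1}$. Indeed, $f_s$ vanishes at the earlier maximisers. At every other index, by induction, the product is positive and is determined by the types and the first $s-1$ coordinates of the points $w$. The independent coordinates $w_s$ then rule out ties.

Deleting indices other than the maximisers leaves $u^I$ unchanged. Deleting $i_s$ preserves $u^I_{<s}$ and lowers $u^I_s$. As $\tau\to0$, induction on $s$ shows that the factors $\chi$ tend to one at the unpicked scenarios, so $i_s$ is eventually the $s$-th pick and $u^I_s$ tends to its score.

To obtain convexity, change variables by $u_s=x_s-a_s\|x_{<s}\|^2$ and put
$$h_s(x_{<s},\delta)=f_s(u(x),\delta)+a_s\|x_{<s}\|^2.$$
Choose constants $a_s,b_s$ successively. Take $a_s\ge0$ so large that $h_s(\cdot,\delta)$ is convex on $\prod_{j<s}[0,b_j]$ for every $\delta$. This is possible because the first term does not involve $a_s$ and has uniformly bounded second derivatives there. Then take $b_s>\sup h_s$ on that box. Set
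$$\mathcal X=\{x:a_s\|x_{<s}\|^2\le x_s\le b_s\text{ for all }s\},\qquad g(x,\delta)=\max_s\{h_s(x_{<s},\delta)-x_s\}.$$
The function $g(\cdot,\delta)$ is convex and Lipschitz on $\mathcal X$, so it extends convexly to $\mathbb R^d$.

The feasible set for $I$ is $\{x:\bar h_s(x_{<s})\le x_s\le b_s\text{ for all }s\}$, where $\bar h_s$ is the maximum of $a_s\|x_{<s}\|^2$ and the functions $h_s(\cdot,\delta_i)$, $i\in I$. It has non-empty interior because $\bar h_s<b_s$. The point $z$ defined by $z_s=\bar h_s(z_{<s})$ corresponds to $u^I$.

For feasible $x$, put $e_s=x_s-\bar h_s(x_{<s})\ge0$. The functions $\bar h_s$ are Lipschitz uniformly in $I$. By induction, $|x_s-z_s-e_s|\le\Lambda\sum_{j<s}e_j$ for a constant $\Lambda$ independent of the scenarios. Hence, for $\lambda\le1$,
$$c^\top(x-z)\ge(1-d\Lambda\lambda)\sum_s\lambda^{s-1}e_s.$$
So $z$ is the unique minimiser when $\lambda$ is small. The assertions about support sets now follow from the properties of $u^I$.

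Finally, a new scenario is violated by $z_\tau(I)$ exactly when it is a support scenario of $I+\delta$. The indicator of this event converges almost surely to the indicator of being picked. Dominated convergence gives $V(z_\tau(I))\to V^\circ(I)$. ∎

### Second step: tightness in Theorem 2

Take a model with one type. By Lemma 2(a), deleting $i_s$ lowers the cost by $\lambda^{s-1}(\alpha_s+O(\lambda))$ for some $\alpha_s>0$. As $\lambda\to0$, a single step therefore eventually removes $i_d$. Let $\lambda\to0$ and then $\tau\to0$. By Fatou's lemma, it suffices to show that $(V^\circ(I_k))_k$ is distributed as $(U_{(r_k+d)})_k$ in the priority model, when batch steps remove all picks and single steps remove the last pick.

This process is an instance of the statistically equivalent blocks of Tukey (1947). Each new pick maximises one coordinate of $w$ among the scenarios never picked before. Starting from the unit cube, cut the current box at that coordinate value. The unpicked points remain independent and uniform in the smaller box. The $i$-th cut therefore multiplies the volume by an independent $\mathrm{Beta}(m-i+1,1)$ factor, and the successive volumes are distributed as $(1-U_{(i)})_i$. After $r_k+d$ cuts, the sides of the box are set by the picks of $I_k$, so its volume is $1-V^\circ(I_k)$. This proves Theorem 2(c). ∎

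### Third step: lower bounds for the label rule

By Lemma 2(b) and Fatou's lemma, applied for each $m$, it suffices to study the label rule in a priority model. Let $n=r+d-1$ and let $L$ be large. We use three kinds of types.

- There is one *signal* type $\gamma$ for each multiset of $d-1$ elements of $\{1,\dots,L\}$. Each of these $G$ types has a small probability $\eta$.
- The *ordinary* types $1,\dots,L$ are equally likely, with total probability $\epsilon'=\epsilon-(G-1)\eta$.
- One *inert* type has the remaining probability $1-\epsilon-\eta$.

The default ranking, from the top, is $1,\dots,L$, then the signals, then the inert type. There are three exceptions.

1. Suppose the picks so far are ordinary, with types $t_1,\dots,t_s$, and $1\le s\le d-q$. The signals *triggered* by this sequence move to the top. The trigger relation is specified below, and it always requires $t_s\notin\gamma$.
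2. Once a signal has been picked, the ordinary types outside $\gamma$ move to the top, where $\gamma$ is the first signal picked.
3. If the first $d-1$ picks are ordinary and their types form the multiset $\gamma$, then $\gamma$ is ranked last among the signals.

Since $q\ge2$, these cases do not overlap.

Let $E_\gamma$ be the event that exactly $n$ scenarios are ordinary, all others are inert or of type $\gamma$, and at least one has type $\gamma$. These events are disjoint. As $m\to\infty$,
$$\Pr(E_\gamma)=\binom mn(\epsilon')^n\big[(1-\epsilon)^{m-n}-(1-\epsilon-\eta)^{m-n}\big]\sim(\epsilon'/\epsilon)^n\,\Phi_{r+d}.$$
Given $E_\gamma$, the ordinary scenarios are independent, with a law that does not depend on $\gamma$, $\eta$ or $m$.

Consider $n$ such ordinary scenarios. For a subset $D$ of size $d-1$, let $\gamma(D)$ be its multiset of types. Call $D$ *good* if the following holds whenever one or more signals $\gamma(D)$ and any inert scenarios are added: the $\ell$ batch steps remove only ordinary scenarios outside $D$, and the next $d$ picks include all $q$ remaining ordinary scenarios outside $D$. Let $\Gamma$ be the number of good sets.

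Suppose that $D$ is good and $E_{\gamma(D)}$ occurs. The labels are in uniformly random order, so with probability $1/\binom dq$ the ordinary scenarios left by the label rule are exactly $D$. The final picks are then $D$ and a signal $\gamma(D)$. At the last pick, that signal is outranked by all ordinary types and all other signal types, which have total probability $\epsilon$. It is also outranked by a positive fraction of its own type. Thus $V^\circ>\epsilon$.

Different sets $D$ give disjoint events. Letting $m\to\infty$ and then $\eta\to0$, we obtain

$$\liminf_{m\to\infty}\rho_m\ge\mathbb E[\Gamma]\Big/\binom dq.\tag{10}$$

It remains to choose the trigger relation. When the ordinary scenarios have distinct types, number them $1,\dots,n$ by increasing type.

*The case $\ell=0$.* Trigger $\gamma$ whenever $t_s\notin\gamma$. The $n=d+q-1$ types are distinct with probability tending to one as $L\to\infty$. On that event, let $R$ be the complement of $D$, so that $|R|=q$.

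If $s=\min R\le d-q$, the picks begin with $1,\dots,s$, then a signal, then the other $q-1$ members of $R$. This uses $s+q\le d$ picks, so $D$ is good. There are $\binom{d+q-1}q-\binom{2q-1}q$ such sets. The choice $R=\{d-q+1,\dots,d\}$ gives one more good set, since $\gamma(D)$ is then not triggered and the picks are $1,\dots,d$.

With (10), this proves the first inequality in (9). The second follows from $2\binom{2q-1}q=\binom{2q}q\le\binom{d+q-1}q$.

*Arbitrary $\ell$.* Trigger $\gamma$ only when $s=1$ and $\gamma=\{t_1+1,\dots,t_1+d-1\}$.

If there were no triggers, all picks in the $\ell+1$ rounds would be ordinary, and exactly $\binom dq$ sets would be good, even with repeated types. Each of them consists of $d-q$ picks from the last round and the $q-1\ge1$ ordinary scenarios never picked. Call these sets *plain*.

A plain set $D$ remains good unless $\gamma(D)=\{t+1,\dots,t+d-1\}$, where $t$ is the type of the first pick in some round. A plain set contains an ordinary scenario of the largest type present. So in this exceptional case, all ordinary scenarios present in that round have types in $\{t,\dots,t+d-1\}$. There are at least $d+1$ of them, so the probability of the exception is at most
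$$L\binom n{d+1}(d/L)^{d+1}=O(L^{-d}).$$

On the other hand, consider the event that all types are distinct and scenarios $\ell d+1,\dots,\ell d+d$ have consecutive types. Its probability is $n!\binom{L-d+1}{r}L^{-n}$, which is at least $\beta L^{1-d}$ for some $\beta>0$ and all large $L$.

On this event, take $D=\{\ell d+2,\dots,\ell d+d\}$. The first $\ell$ rounds do not trigger $\gamma(D)$, and they remove $1,\dots,\ell d$. The next round begins with $\ell d+1$, then a signal, then the last $q-1$ ordinary scenarios. This uses $q+1\le d$ picks, so $D$ is good. It is not plain, because it omits scenario $n$.

Therefore $\mathbb E[\Gamma]\ge\binom dq+\beta L^{1-d}-O(L^{-d})$, which exceeds $\binom dq$ for large $L$. By (10), $\liminf\rho_m>1$. ∎

## References

G. C. Calafiore. Random convex programs. *SIAM Journal on Optimization*, 20(6):3427–3464, 2010.

G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026a.

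G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026b.

G. C. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102(1):25–46, 2005.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148:257–280, 2011.

M. Cannon. Chance-constrained optimization with tight confidence bounds. arXiv preprint, 2017.

L. Romao, K. Margellos, and A. Papachristodoulou. Tight sampling and discarding bounds for scenario programs with an arbitrary number of removed samples. In *Learning for Dynamics and Control*, PMLR 144:312–323, 2021.

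L. Romao, A. Papachristodoulou, and K. Margellos. On the exact feasibility of convex scenario programs with discarded constraints. *IEEE Transactions on Automatic Control*, 68(4):1986–2001, 2023a.

L. Romao, K. Margellos, and A. Papachristodoulou. Probabilistic feasibility guarantees for convex scenario programs with an arbitrary number of discarded constraints. *Automatica*, 149, 2023b.

J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics*, 18(4):529–539, 1947.
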